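# Loop Series for the Determinant: Sharp Bounds from Cycle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernyak and Chertkov wrote the determinant of a matrix as its Belief Propagation (BP) value times a finite loop series. We determine where the sum of this series can lie. Call a matrix passive if it is a sum of node and edge terms with positive definite Hermitian parts. For a passive matrix BP converges, and the loop series around its limit equals $(1+\zeta)^{2\nu}$ with $|\zeta|\le1$, where $\nu$ is the fractional packing number of edge-disjoint cycles. The same holds for the part of the series supported on any subgraph, and disjoint cycles realize every $|\zeta|<1$. Consequently, the modulus of the determinant of every square matrix is at most $4^{\nu}$ times its BP value, interpreted as the Fuglede–Kadison determinant on the universal cover. The constant $4$ is optimal. For $N$ nodes and girth $g$ we also prove a bound $e^{O(N/g)}$ that does not depend on the degrees. If the matrix and its lift to the cover are both positive definite, we obtain sharp two-sided error bounds without assuming walk-summability.

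---

Gaussian Belief Propagation estimates the determinant of a sparse matrix $H$ by treating its graph as a tree. Chernyak and Chertkov [1] turned this estimate into an identity,
$$\det H=Z_{BP}\Big(1+\sum_C r(C)\Big).\tag{1}$$
Here $C$ runs over the generalized loops, the nonempty subgraphs with all degrees at least two, and $r(C)$ is explicit in terms of a BP solution. The identity presupposes such a solution and does not control the size of the sum, which may have exponentially many terms of either sign. Its authors asked what it implies for the accuracy of BP.

The algebra behind Eq. (1) is now well understood. Johnson, Chernyak and Chertkov [2] expressed the correction as a non-backtracking determinant for walk-summable models [3]. More general identities of this kind are in [4,5]. Banks et al. [6] proved a formula that identifies $Z_{BP}$ with a determinant on the universal cover. Watanabe [7] has described the set of all BP solutions and treated block models.

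Less is known about the size of the correction. The closest result is in [2]: if $H=I-R$ has $N$ nodes and girth $g$, and the spectral radius $\rho$ of $(|R_{ab}|)$ is below one, then
$$\Big|\log\frac{\det H}{Z_{BP}}\Big|\le\frac{N\rho^{g}}{g(1-\rho)}.\tag{2}$$
That paper also has a variant with the non-backtracking spectral radius. Both estimates rely on absolute convergence and blow up when it fails. For permanents of nonnegative matrices, by contrast, sharp bounds independent of the entries were found by Anari and Rezaei [8] and, in terms of girth, by Dong and Jain [9]. Their entropy arguments use positivity of the terms.

This paper supplies such bounds for the determinant. For passive matrices and the solution to which BP converges, we strengthen Eq. (1) to
$$\det H=Z_{BP}\Big(1+\sum_C r(C)\Big)=Z_{BP}\,(1+\zeta)^{2\nu},\qquad|\zeta|\le1 .$$
Thus the whole series takes a value that $\nu$ independent simple loops could produce, however strong the couplings are.

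Section I introduces passive matrices and their loop series. Section II, the core of the paper, rewrites the series as a scattering problem and solves an extremal problem for it, ending with Theorem 1. Section III proves the degree-independent Theorem 2 and treats arbitrary and positive definite matrices. Section IV is a summary. Appendix A proves the background identities in the form we need, and Appendix B contains a scalar estimate.

## I. Introduction: Passive Matrices and Their Loop Series

Let $G$ be a finite simple graph with $N$ nodes, edge set $E$, degrees $d_a$ and girth $g$. A matrix on $G$ has complex $p\times p$ blocks $H_{ab}$ that vanish unless $a=b$ or $a\sim b$. The setting of [1] is $p=1$. Define
$$\nu(G)=\min\Big\{\sum_{\alpha\in E}l_\alpha:\ l\ge0,\ \text{every cycle has }l\text{-length at least }1\Big\}.$$
By linear programming duality this is the fractional packing number of edge-disjoint cycles. It is at most $|E|/g$ and at most the cycle rank.

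Write $\operatorname{Re}X=(X+X^*)/2$. We call $H$ **passive** if
$$H=\sum_aD_a+\sum_{\alpha\in E}K_\alpha,\qquad \operatorname{Re}D_a>0,\quad\operatorname{Re}K_\alpha>0,\tag{3}$$
where $D_a$ acts on node $a$ and $K_\alpha$ on the two ends of $\alpha$. Passive matrices form an open convex cone. It contains the walk-summable matrices, which are pairwise normalizable [3]. It also contains $\eta I+iA$ for every Hermitian $A$ on $G$ and every $\eta>0$.

Let $\tilde H$ be the lift of $H$ to the universal cover, which has one tree for each component of $G$. For a bounded operator commuting with deck transformations, let $\tau$ be the sum of the traces of its diagonal blocks over one lift of each node. We use the same notation for operators on arcs (oriented edges). The functional $\tau$ is cyclic, like the ordinary trace.

For an expression $X$ in operators on $G$, put $\operatorname{tr}^\circ X=\operatorname{tr}X-\tau(\tilde X)$, where $\tilde X$ is the same expression in the lifted operators. If $H$ is passive, then $\operatorname{Re}H$ and $\operatorname{Re}\tilde H$ are bounded below by a positive constant. Hence
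$$\Phi(H)=\operatorname{tr}^\circ\log H$$
is defined with the principal logarithm, and $d\Phi=\operatorname{tr}^\circ(H^{-1}dH)$.

The BP equations and the BP value are
$$m_{a\to b}^{-1}=H_{aa}-\sum_{c\sim a,\,c\ne b}H_{ac}m_{c\to a}H_{ca},\qquad Z_{BP}=\frac{\prod_a\det A_a}{\prod_{\{a,b\}\in E}\det E_{ab}},\tag{4}$$
where
$$A_a=H_{aa}-\sum_{c\sim a}H_{ac}m_{c\to a}H_{ca},\qquad E_{ab}=I-m_{a\to b}H_{ab}m_{b\to a}H_{ba}.$$
For $p=1$ these are the formulas of [1], with $\gamma_{ab}^{-1}=-H_{ba}m_{a\to b}H_{ab}$.

For an arc $e=(a,b)$ let $\bar e=(b,a)$ and $u_e=-m_{b\to a}H_{ba}$. Write $e\to f$ if $f$ starts at $b$ and $f\ne\bar e$. The non-backtracking matrix $B$ has blocks $B_{fe}=u_f$ for $e\to f$, and zero otherwise. Each term in the expansion of $\det(I-B)$ is a union of closed non-backtracking walks. Let $r(C)$ be the sum of the terms whose underlying subgraph is the generalized loop $C$.

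The next statement collects identities of the type found in [2,4–7]. It is proved in Appendix A.

**Proposition 1.** *Suppose $\operatorname{Re}\tilde H\ge\delta>0$. The iteration of Eq. (4) started from $m=0$ converges. In the limit, $m_{a\to b}$ is the root block of the inverse of $\tilde H$ compressed to the branch at $a$ that avoids $b$. At this solution,*
$$Z_{BP}=e^{\tau(\log\tilde H)},\qquad\det H=Z_{BP}\det(I-B)=Z_{BP}\Big(1+\sum_Cr(C)\Big).$$

We always use this solution. For passive $H$ the loop series therefore sums to $e^{\Phi(H)}$.

We need two more facts about passive $H$. For an arc $e=(a,b)$ on the edge $\alpha$, put
$$\Sigma_e=(K_\alpha)_{aa}-H_{ab}m_{b\to a}H_{ba},\qquad Q_e=\operatorname{Re}\Sigma_e.$$
The matrix $\Sigma_e$ is the Schur complement onto $a$ of the sum of $K_\alpha$ and all lifted terms of Eq. (3) in the branch beyond $e$. Hence $Q_e>0$. By Eq. (4), the matrix $K_\alpha+\operatorname{diag}(0,\,D_b+\sum_{f:e\to f}\Sigma_f)$ sends $(X,u_eX)$ to $(\Sigma_eX,0)$. Taking the real part of its quadratic form gives
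$$u_e^*\Big(\sum_{f:\,e\to f}Q_f\Big)u_e\le Q_e.\tag{5}$$

Next let $F$ be a subgraph of $G$. Define $H^F$ on $F$ by keeping $K_\alpha$ for $\alpha\in F$ and adding to $D_a$ the terms $\Sigma_e$ for arcs $e\notin F$ that leave $a$. This matrix is passive. Its lift arises from $\tilde H$ by eliminating the branches that hang off the cover of $F$, so its BP solution is the restriction of ours. Its non-backtracking matrix is thus a principal submatrix of $B$, and
$$1+\sum_{C\subset F}r(C)=e^{\Phi(H^F)}.\tag{6}$$
In the setting of [1], the series of that paper applied to $H^F$ gives the same sum for every $F$. So $r(C)$ is the total weight assigned there to $C$.

## II. Scattering Network, Extremal Conditions and Sum of the Loop Series

This Section has three parts. We first express $\Phi$ through a network of contractions. We then attenuate the network and study one that maximizes a real linear functional of its loop correction. Finally we remove the attenuation.

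### A. Scattering Representation

A *network* on a finite simple graph $\Gamma$ has a copy of $\mathbb C^p$ on each arc. At each node $v$ it has a contraction $S_v$ from the incoming arcs to the outgoing arcs, with backtracking allowed. This is the formalism of quantum graphs [10]. Put $S=\bigoplus_vS_v$ and, whenever the series converges,
$$\Psi(S)=-\sum_{k\ge1}\frac{\operatorname{tr}^\circ S^k}{k}.$$

Given Eq. (3), let $\Gamma$ be $G$ with a new node in the middle of each edge. Let $V=\bigoplus_aV_a$ copy the value at each node of $G$ to its half-edges. With $D=\bigoplus D_a$ and $K=\bigoplus K_\alpha$ we have $H=D+V^*KV$. Set
$$S_\alpha=(I-K_\alpha)(I+K_\alpha)^{-1},\qquad S_a=2V_a(d_a+D_a)^{-1}V_a^*-I.$$
Since $\operatorname{Re}K_\alpha>0$, we have $\|S_\alpha\|<1$. With $X=2(d_a+D_a)^{-1}V_a^*\phi$ we have
$$|S_a\phi|^2-|\phi|^2=-\operatorname{Re}\langle X,D_aX\rangle\le0.$$
So these matrices define a network. We claim that
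$$\Phi(H)=\Psi(S).\tag{7}$$

Put $S_0=\bigoplus S_a$, $S_1=\bigoplus S_\alpha$ and $D'=D+V^*V$. As $\Gamma$ is bipartite, $\Psi(S)=\operatorname{tr}^\circ\log(I-S_0S_1)$. Both on the graph and on its cover,
$$I-S_0S_1=2\big[I-VD'^{-1}V^*(I-K)\big](I+K)^{-1},$$
$$I-D'^{-1}V^*(I-K)V=D'^{-1}H.$$
The logarithmic differential $\operatorname{tr}^\circ(X^{-1}dX)$ is additive over products and is the same for $I-YZ$ and $I-ZY$. It vanishes for $D'$ and $I+K$, which are direct sums over nodes or edges. Hence $d\Psi=d\Phi$. Now move $K$ linearly to $I$. There $S_1=0$ and $H$ is block diagonal, so both sides of Eq. (7) vanish. This proves the claim.

### B. Extremal Networks

Fix lengths $l_e=l_{\bar e}\in(0,1]$ on the edges of $\Gamma$ such that every cycle has length at least one. Let $|l|$ be their sum over edges. For $0<x<1$ put
$$w_e=x^{l_e},\qquad W=\operatorname{diag}(w_e),\qquad U=W^{1/2}SW^{1/2},\qquad\mathcal G=(I-U)^{-1}.$$
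Then $\|U\|<1$ and $\|\tilde U\|<1$.

Fix a complex $\omega$ with $|\omega|=1$ and $c=\operatorname{Re}\omega\ge0$. Define
$$f(x)=\max_S\operatorname{Re}\big(\bar\omega\,\Psi(U)\big),$$
where the maximum is over the compact set of all networks on $\Gamma$. Throughout this Subsection $S$ is a maximizer.

#### 1. Optimality conditions

Fix a node $v$, and let the subscripts $i$ and $o$ denote its incoming and outgoing arcs. On these arcs let $\Delta$ be the block of $\mathcal G$ minus the block of $\tilde{\mathcal G}$ at a lift of $v$. Under a variation of $S_v$,
$$d\operatorname{Re}(\bar\omega\Psi)=\operatorname{Re}\operatorname{tr}(\Xi\,dS_v),\qquad\Xi=-\bar\omega\,W^{1/2}\Delta_{io}W^{1/2}.$$
The contractions form a convex set, so $S_v$ maximizes $\operatorname{Re}\operatorname{tr}(\Xi S')$ over all contractions $S'$.

Take a singular value decomposition $\Xi=\sum_j\sigma_ja_jb_j^*$ with $\sigma_j>0$. Maximality forces $S_va_j=b_j$ and $S_v^*b_j=a_j$. Therefore
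$$\Xi S_v\ge0,\qquad S_v\Xi S_v=\Xi^*.$$
The identities $\mathcal GU=U\mathcal G=\mathcal G-I$ and their lifts give $\Delta_{ii}=\Delta_{io}U_{oi}$ and $\Delta_{oi}=U_{oi}\Delta_{ii}$. Thus
$$W^{1/2}\Delta_{ii}W^{-1/2}=-\omega\,\Xi S_v,\qquad W^{-1/2}\Delta_{oi}W^{-1/2}=-\omega\,\Xi^*.$$

For an arc $e$ into $v$, the second equation gives $\|\Delta_{\bar ee}\|=w_e^2\|\Delta_{e\bar e}\|$. At the other end of $e$ it gives $\|\Delta_{e\bar e}\|=w_e^2\|\Delta_{\bar ee}\|$. Since $w_e<1$, both blocks vanish. Together with the first equation, this shows that for every arc
$$\Delta_{e\bar e}=0,\qquad\Delta_{ee}=-\omega\Lambda_e,\qquad\Lambda_e\ge0.\tag{8}$$

#### 2. A flux inequality

The cycle lengths enter through exponential weights, in the manner of Combes and Thomas [11]. Fix $e=(a,b)$ and a source $s$ supported on $\{e,\bar e\}$. Put $\psi=\mathcal Gs$ and $y=U\psi=\psi-s$. Since $S_v$ is a contraction,
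$$\sum_{h\text{ into }v}w_h|\psi_h|^2-\sum_{h\text{ out of }v}w_h^{-1}|y_h|^2\ge0 .$$
Multiply this by
$$\theta_v=x^{2\min(\operatorname{dist}(a,v),\,1-l_e)}$$
and sum over $v$. Here distance is measured with the lengths $l$, after deleting the edge of $e$. The condition on cycles gives $\operatorname{dist}(a,b)\ge1-l_e$, so $\theta_a=1$ and $\theta_b=x^2w_e^{-2}$.

An arc $h=(v,v')$ other than $e,\bar e$ has $y_h=\psi_h$. It contributes $(\theta_{v'}w_h-\theta_vw_h^{-1})|\psi_h|^2\le0$. Dropping these terms and multiplying by $w_e$ leaves
$$x^2|\psi_e|^2-|y_e|^2+w_e^2|\psi_{\bar e}|^2-x^2w_e^{-2}|y_{\bar e}|^2\ge0 .$$
Since $w_e<1$, it follows that
$$x^2\big(|\psi_e|^2-|y_{\bar e}|^2\big)\ge|y_e|^2-|\psi_{\bar e}|^2.\tag{9}$$

#### 3. A source that radiates in one direction

Choose $e$ for which $\lambda=\|\Lambda_e\|$ is largest, and a unit vector $\xi$ with $\Lambda_e\xi=\lambda\xi$. We build a wave $\phi$ on the covering tree, writing $e$ also for a lift.

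Put $\phi_e=\xi$. On the arcs inside the branch beyond $e$, solve $\phi_h=(\tilde U\phi)_h$. This is possible in $\ell^2$ because $\|\tilde U\|<1$. Put $\phi=0$ on all other arcs, including $\bar e$, and let $\chi=(\tilde U\phi)_{\bar e}$.

Since $\|\tilde U\phi\|<\|\phi\|$, we have $|\chi|<1$. Since the cover is a tree, $(I-\tilde U)\phi$ equals $\xi$ on $e$, equals $-\chi$ on $\bar e$, and vanishes elsewhere. So on the tree the source $s=(\xi,-\chi)$ produces the response $(\xi,0)$ on $(e,\bar e)$.

By Eq. (8), the same source on $\Gamma$ produces
$$\psi_e=(1-\omega\lambda)\xi,\quad\psi_{\bar e}=\omega\Lambda_{\bar e}\chi,\quad y_e=-\omega\lambda\xi,\quad y_{\bar e}=\chi+\omega\Lambda_{\bar e}\chi .$$
Because $c\ge0$ and $\Lambda_{\bar e}\ge0$, we have $|y_{\bar e}|^2\ge|\chi|^2+|\Lambda_{\bar e}\chi|^2$. By the choice of $e$, we also have $|\Lambda_{\bar e}\chi|\le\lambda|\chi|$. Substituting in Eq. (9),
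$$\begin{aligned}x^2(1-|\chi|^2)&\ge(1-x^2)\big(\lambda^2-|\Lambda_{\bar e}\chi|^2\big)+2cx^2\lambda\\&\ge(1-|\chi|^2)\big[(1-x^2)\lambda^2+2cx^2\lambda\big].\end{aligned}$$
The factor $1-|\chi|^2$ cancels. We conclude that
$$\|\Lambda_h\|\le\lambda_*(x)\quad\text{for all arcs }h,\tag{10}$$
where $\lambda_*$ is the positive root of $(1-x^2)\lambda_*^2+2cx^2\lambda_*=x^2$. Equivalently, $\lambda_*=x|1-\omega\lambda_*|$.

### C. Sum of the Loop Series

With $L=\operatorname{diag}(l_e)$ we have $x\partial_xU=(LU+UL)/2$. At a maximizer, Eqs. (8) and (10) give
$$x\,\partial_x\operatorname{Re}(\bar\omega\Psi)=-\operatorname{Re}\Big(\bar\omega\sum_el_e\operatorname{tr}\Delta_{ee}\Big)=\sum_el_e\operatorname{tr}\Lambda_e\le2p|l|\,\lambda_*(x).$$
The function $f$ is locally Lipschitz on $(0,1)$ and tends to zero as $x\to0$. Wherever it is differentiable, its derivative equals the partial derivative at a maximizer. Hence $f'\le2p|l|\lambda_*/x$ almost everywhere.

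To integrate this, put $\zeta_*=\omega\lambda_*/(1-\omega\lambda_*)$. Then $|\zeta_*|=x$ and $\zeta_*/(1+\zeta_*)=\omega\lambda_*$, so
$$\frac d{dx}\operatorname{Re}\big(\bar\omega\log(1+\zeta_*)\big)=\lambda_*\operatorname{Re}\frac{\zeta_*'}{\zeta_*}=\frac{\lambda_*}x .$$
It follows that
$$f(x)\le2p|l|\operatorname{Re}\big(\bar\omega\log(1+\zeta_*(x))\big).\tag{11}$$

Now consider
$$\Omega=\{\log(1+\zeta):|\zeta|\le1,\ \zeta\ne-1\}=\{s+it:|t|<\pi/2,\ s\le\log(2\cos t)\}.$$
This set is closed, convex and stable under translation to the left. It is therefore the intersection of the half-planes $\operatorname{Re}(\bar\omega z)\le\text{const}$, with $\operatorname{Re}\omega\ge0$, that contain it. By Eq. (11), $\Psi(U)\in2p|l|\,\Omega$ for every network and every $x<1$.

Apply this to the network of Section II A. Give each half of the edge $\alpha$ the length $l_\alpha/2+\varepsilon$, where $(l_\alpha)$ attains $\nu(G)$. For this network $\|U^2\|$ and $\|\tilde U^2\|$ are at most $\|S_1\|<1$ for all $x\le1$. So $\Psi(U)\to\Psi(S)=\Phi(H)$ as $x\to1$. Letting $\varepsilon\to0$ gives $\Phi(H)\in2p\nu(G)\,\Omega$. If $\nu(G)=0$, then $G$ is a forest and $\Phi=0$ directly.

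Combining this with Proposition 1 and Eq. (6), we arrive at the main result.

**Theorem 1.** *Let $H$ be a passive matrix on $G$ with $p\times p$ blocks. Then BP started from zero converges, and at its limit*
$$\det H=Z_{BP}\Big(1+\sum_Cr(C)\Big)=Z_{BP}\,(1+\zeta)^{2p\nu(G)},\qquad|\zeta|\le1,\ \zeta\ne-1 .$$
*More precisely, $\Phi(H)=2p\nu(G)\log(1+\zeta)$. For every subgraph $F$, the corresponding partial sum satisfies*
$$1+\sum_{C\subset F}r(C)=(1+\zeta_F)^{2p\nu(F)},\qquad|\zeta_F|\le1,\ \zeta_F\ne-1 .$$

The theorem is sharp. On a cycle of length $g$, with $p=1$, define $H_t$ by
$$(H_t)_{aa}=1+t^2,\qquad(H_t)_{ab}=(H_t)_{ba}=-t\quad(a\sim b),\tag{12}$$
and then reverse the sign on one edge. For complex $|t|<1$, the matrix $H_t/(1-t^2)$ is a sum of normal edge terms with eigenvalues $\frac12\big(\frac{1-t}{1+t}\big)^{\pm1}$. These have positive real parts. Moving a small multiple of the identity to the nodes shows that the matrix is passive.

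The Fourier symbol of $H_t$ is $(1-te^{i\vartheta})(1-te^{-i\vartheta})$. Its logarithm has mean zero, and its product over $e^{ig\vartheta}=-1$ is $(1+t^g)^2$. So $\zeta=t^g$, which fills the open disk.

Taking direct sums, Theorem 1 describes the exact closure of the range of $\Phi$ on every graph that contains $\nu(G)$ node-disjoint cycles.

## III. Accuracy of Belief Propagation

In this Section $G$ has at least one cycle.

### A. A Bound Independent of the Degrees

For large degrees, $\nu(G)$ can be much larger than $N/g$. We now bound the loop series in terms of $N/g$ alone.

The eigenvalues $\lambda_i$ of $B$ satisfy $\sum_i\lambda_i^k=0$ for $1\le k<g$. For polynomials with all roots in the unit disk, Carneiro and Vaaler [12] used majorants of $\log|1-\lambda|$ to turn information on power sums into upper bounds. We follow that idea, with two difficulties: the $\lambda_i$ may leave the disk, and there are $2p|E|$ of them.

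Both are overcome by the following estimate. Let $H$ be passive and $n=\lfloor(g-1)/2\rfloor$. For all coefficients $\beta_k$,
$$\sum_i\Big|\sum_{k=1}^n\beta_k\lambda_i^k\Big|^2\le4pN\sum_{k=1}^n|\beta_k|^2.\tag{13}$$

To prove it, consider pairs $(a,J)$, where $J$ is a nonempty set of arcs leaving $a$. Put $Q_J=\sum_{f\in J}Q_f$ and $c_a=2^{2-d_a}$. For $e$ into $a$ and $f$ out of $a$,
$$\sum_Jc_a\,\mathbf 1[f\in J,\ \bar e\notin J]=\mathbf 1[e\to f].\tag{14}$$
Hence $B=YX$, where the nonzero blocks are
$$X_{(a,J),e}=\sqrt{c_a}\,Q_J^{1/2}\quad(e\text{ into }a,\ \bar e\notin J),\qquad Y_{f,(a,J)}=\sqrt{c_a}\,u_fQ_J^{-1/2}\quad(f\in J).$$
The matrix $T=XY$ has the same nonzero eigenvalues as $B$.

A block of $T^k$ is a sum over non-backtracking walks of length $k$ between two nodes. Since $2n<g$, two nodes are joined by at most one such walk of length at most $n$. Therefore $T,\dots,T^n$ have disjoint supports.

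For a walk $e_1\to\dots\to e_k$ write $u=u_{e_k}\cdots u_{e_1}$. For $k\le n$, Eq. (14) gives the squared Frobenius norm
$$\|T^k\|_F^2=\sum_{a,J}c_a\sum_{\substack{e_1\to\dots\to e_k\\e_1\in J}}\operatorname{tr}\Big[Q_J^{-1}u^*\Big(\sum_{f:\,e_k\to f}Q_f\Big)u\Big].$$
Applying Eq. (5) $k$ times bounds this by $\sum_{a,J}c_a\operatorname{tr}(Q_J^{-1}Q_J)\le4pN$. By Schur's inequality, the left side of Eq. (13) is at most $\|\sum_k\beta_kT^k\|_F^2$. This proves Eq. (13).

Apply Eq. (13) to the two polynomials
$$\pi_\pm(\lambda)=\frac\lambda n\sum_{k=0}^{n-1}\big(e^{\pm i\pi/(2n)}\lambda\big)^k=\frac{\lambda(1\mp i\lambda^n)}{n\,(1-e^{\pm i\pi/(2n)}\lambda)}.$$
Each has squared coefficient norm $1/n$, and each denominator has modulus at most $2+n|1-\lambda|$. Adding the two inequalities gives
$$\sum_i\varpi(\lambda_i)\le\frac{4pN}n,\qquad\varpi(\lambda)=\frac{|\lambda|^2(1+|\lambda|^{2n})}{(2+n|1-\lambda|)^2}.$$

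Appendix B constructs a polynomial $P$ of degree $2n-1$, with $P(0)=0$, such that
$$\log|1-\lambda|+\operatorname{Re}P(\lambda)\le c_1\varpi(\lambda)\quad\text{for all }\lambda\in\mathbb C,\tag{15}$$
where $c_1$ is an absolute constant. Sum this over the $\lambda_i$. The polynomial drops out because its degree is less than $g$. Since $n\ge g/4$, we obtain:

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every passive $H$ with $p\times p$ blocks on a graph with $N$ nodes and girth $g$, the series of Theorem 1 satisfies*
$$\Big|1+\sum_Cr(C)\Big|\le e^{c_0pN/g}.$$

Disjoint copies of Eq. (12) show that the order $N/g$ cannot be improved.

### B. Arbitrary Square Matrices

Let $M$ be any complex matrix on $G$ with scalar entries. Equation (4) may have no suitable solution for $M$, so we use the standard device of Hermitization. The matrix
$$H_\eta=\begin{pmatrix}\eta I&M\\-M^*&\eta I\end{pmatrix},\qquad\eta>0,$$
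is passive on $G$ with $p=2$. We have $\det H_\eta=\det(\eta^2+M^*M)\ge|\det M|^2$. By Proposition 1,
$$\log|Z_{BP}(H_\eta)|=\tau\big(\log(\eta^2+\tilde M^*\tilde M)\big).$$
The decreasing limit
$$\mathcal Z(M)=\lim_{\eta\downarrow0}|Z_{BP}(H_\eta)|^{1/2}$$
is the Fuglede–Kadison determinant of $\tilde M$ with respect to $\tau$. When $\operatorname{Re}\tilde M\ge\delta>0$ it equals $|Z_{BP}(M)|$, since the logarithms of both vanish at $M=I$ and have differential $\operatorname{Re}\tau(\tilde M^{-1}d\tilde M)$. Theorems 1 and 2, applied to $H_\eta$, give:

**Corollary 1.** *Every complex $N\times N$ matrix $M$ on $G$ satisfies*
$$|\det M|\le\min\{4^{\nu(G)},\,e^{c_0N/g}\}\;\mathcal Z(M).$$

Disjoint copies of Eq. (12) at $t=1$ have $\det M=4^{\nu}$ and $\mathcal Z(M)=1$. No positive lower bound on the ratio is possible in this generality: without the reversed sign, $\det M=0$ and $\mathcal Z(M)=1$.

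### C. Positive Definite Matrices

Let $H$ be Hermitian, with the spectra of both $H$ and $\tilde H$ in $[h_-,h_+]$, where $0<h_-<h_+$. Put
$$q=\frac{\sqrt{h_+}-\sqrt{h_-}}{\sqrt{h_+}+\sqrt{h_-}}.$$
Then $H$ is a positive multiple of $1+q^2-2qA$, where $A$ is Hermitian on $G$ and $\|A\|,\|\tilde A\|\le1$. For $|t|<1$ define
$$\varphi(t)=\operatorname{tr}^\circ\log(1+t^2-2tA)=-2\sum_{k\ge1}\frac{t^k}k\operatorname{tr}^\circ T_k(A),$$
where $T_k$ are the Chebyshev polynomials. Closed walks shorter than $g$ lift to closed walks, so $\varphi(t)=O(t^g)$. The number $\varphi(q)$ is real, and $e^{\varphi(q)}=\det H/Z_{BP}$ by Proposition 1.

For nonreal $t$, the number $z=(t+t^{-1})/2$ is nonreal, so one of the matrices $\pm i(z-A)$ is passive. As functions of $y\in[-1,1]$, the logarithms of $\pm i(z-y)$ and of $1+t^2-2ty$ differ by a constant. This constant cancels in $\operatorname{tr}^\circ$, so $\varphi(t)=\Phi(\pm i(z-A))$.

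By Theorems 1 and 2 and continuity, the two holomorphic functions
$$e^{\varphi/(2p\nu)}-1\qquad\text{and}\qquad\frac{\varphi}{2c_0pN/g-\varphi}$$
have modulus at most one on the unit disk. Both vanish to order at least $g$ at zero. By the Schwarz lemma, their moduli at $t=q$ are at most $q^g$.

**Corollary 2.** *If $H$ is Hermitian and the spectra of $H$ and $\tilde H$ lie in $[h_-,h_+]\subset(0,\infty)$, then*
$$(1-q^g)^{2p\nu(G)}\le\frac{\det H}{Z_{BP}}\le(1+q^g)^{2p\nu(G)},\qquad\Big|\log\frac{\det H}{Z_{BP}}\Big|\le\frac{2c_0pN}g\,\frac{q^g}{1-q^g}.$$

For every $q$ and $g$, both sides of the first estimate are attained by disjoint copies of Eq. (12) at $t=q$, with and without the reversed sign.

For a walk-summable matrix, the Schur test allows $h_\pm=1\pm\rho$. The base $\rho$ in Eq. (2) is then replaced by the optimal base $q=\rho/(1+\sqrt{1-\rho^2})$. The corollary also applies where Eq. (2) does not. An example is $I+sA$, with $A$ the adjacency matrix of $K_4$ and $1/3<s<1/(2\sqrt2)$.

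## IV. Summary and Conclusions

We have added the following to the loop series of [1].

- For passive matrices, including block matrices, the series around the limit of BP equals $(1+\zeta)^{2p\nu}$ with $|\zeta|\le1$. Each partial sum over a subgraph obeys the same law.
- For every square matrix, $|\det M|$ exceeds the regularized BP value by at most the factor $\min\{4^\nu,e^{c_0N/g}\}$. The base $4$ and the order $N/g$ are optimal.
- When the matrix and its lift are positive definite, the BP error has sharp two-sided bounds, with no need for walk-summability.

These results concern the distinguished BP solution, whereas Eq. (1) holds around the other solutions too. Two questions remain open. Our value of $c_0$ is large, and we have not determined the best one. We also do not know the exact range of the series on a fixed graph with fewer than $\nu(G)$ node-disjoint cycles.

## References

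[1] V. Y. Chernyak and M. Chertkov, *Fermions and loops on graphs. I. Loop calculus for determinant*, J. Stat. Mech. (2008).

[2] J. K. Johnson, V. Y. Chernyak and M. Chertkov, *Orbit-product representation and correction of Gaussian belief propagation*, ICML (2009), arXiv:0904.3769.

[3] D. Malioutov, J. Johnson and A. Willsky, *Walk-sums and belief propagation in Gaussian graphical models*, J. Mach. Learn. Res. 7 (2006).

[4] Y. Watanabe and K. Fukumizu, *Loopy belief propagation, Bethe free energy and graph zeta function*, arXiv:1103.0605.

[5] N. Anantharaman, *Some relations between the spectra of simple and non-backtracking random walks*, arXiv:1703.03852.

[6] J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, *A useful formula for periodic Jacobi matrices on trees*, arXiv:2309.00437.

[7] Y. Watanabe, *Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points*, arXiv:2611.29381.

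[8] N. Anari and A. Rezaei, *A tight analysis of Bethe approximation for permanent*, FOCS (2019).

[9] D. Dong and V. Jain, *Optimal girth-dependent bounds for the Bethe approximation of the permanent*, arXiv:2609.02017.

[10] T. Kottos and U. Smilansky, *Periodic orbit theory and spectral statistics for quantum graphs*, Ann. Phys. 274 (1999).

[11] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Commun. Math. Phys. 34 (1973).

[12] E. Carneiro and J. D. Vaaler, *Some extremal functions in Fourier analysis, II*, Trans. Amer. Math. Soc. 362 (2010).

## Appendix A: The BP Solution and the Loop Series

Here we prove Proposition 1.

*Convergence.* Every compression of $\tilde H$ has an inverse of norm at most $1/\delta$. The Schur complement formula shows that the root blocks $m_{a\to b}$ are invertible and solve Eq. (4). For adjacent lifts of $a$ and $b$ it also gives
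$$(\tilde H^{-1})_{aa}=A_a^{-1},\quad(\tilde H^{-1})_{ba}=-m_{b\to a}H_{ba}A_a^{-1},\quad(\tilde H^{-1})_{ab}=-A_a^{-1}H_{ab}m_{b\to a}.$$
In particular $E_{ab}=m_{a\to b}A_a$ is invertible.

The BP iterates are the root blocks for branches truncated at finite depth. Let $\Pi$ be the truncation and $H'$ the branch operator. If $H'\phi=s$, then
$$(\Pi H'\Pi)^{-1}\Pi s-\Pi\phi=(\Pi H'\Pi)^{-1}\Pi H'(\phi-\Pi\phi),$$
which tends to zero with the depth. So the iterates converge.

*The BP value.* We follow the differentiation argument of [6]. The neighbor $b$ contributes $-\operatorname{tr}[A_a^{-1}d(H_{ab}m_{b\to a}H_{ba})]$ to $d\log\det A_a$. Since $E_{ab}=m_{a\to b}A_a$, this is exactly the part of $d\log\det E_{ab}$ that does not involve $dm_{a\to b}$. The same holds with $a$ and $b$ exchanged, and $\det E_{ab}=\det E_{ba}$.

Thus all terms in $dm$ cancel from $d\log Z_{BP}$. Each off-diagonal term $\operatorname{tr}[(\tilde H^{-1})_{ba}dH_{ab}]$ occurs twice in the numerator and once in the denominator. Hence $d\log Z_{BP}=\tau(\tilde H^{-1}d\tilde H)$. Integrating along the segment from $I$ to $H$ gives $Z_{BP}=e^{\tau(\log\tilde H)}$.

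*The determinant.* This is the Ihara–Bass computation, as in [4,5]. Let $\mathsf h$ sum the values on the arcs into each node, let $\mathsf t$ copy a node value to its outgoing arcs, and let $\mathsf J$ reverse arcs. With $\mathsf u=\operatorname{diag}(u_e)$,
$$I-B=(I+\mathsf{uJ})-\mathsf{uth},\qquad\det(I+\mathsf{uJ})=\prod_{\{a,b\}}\det E_{ab}.$$
For a node vector $X$, solving edge by edge shows that $y=(I+\mathsf{uJ})^{-1}\mathsf{ut}X$ has components
$$y_{(b,a)}=-A_a^{-1}H_{ab}\,(X_b+m_{b\to a}H_{ba}X_a).$$
So $(X-\mathsf hy)_a=A_a^{-1}(HX)_a$. The identity $\det(I-YZ)=\det(I-ZY)$ now gives $\det(I-B)=\det H/Z_{BP}$.

## Appendix B: A Majorant for the Logarithm

Here we prove Eq. (15). Put $F(z)=(1+z+\dots+z^{n-1})/n$, and define $P$ by
$$P(0)=0,\qquad P'(z)=\frac{1-zF(z)^2}{1-z}.$$
Since $F(1)=1$, this is a polynomial of degree $2n-1$. The subharmonic function $h(\lambda)=\log|1-\lambda|+\operatorname{Re}P(\lambda)$ satisfies
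$$h(\lambda)=-\operatorname{Re}\int_0^\lambda\frac{z(1-z^n)^2}{n^2(1-z)^3}\,dz$$
along any path that avoids $1$.

Let $\varrho=|\lambda|$ and $\delta=|1-\lambda|>0$, and put $\mu=\varrho^2(1+\varrho^{2n})/(n\delta)^2$. Integrate from $0$ to $-\varrho$ along the real axis, and then to $\lambda$ along a shortest arc of $|z|=\varrho$. On both pieces use $|1-z^n|^2\le2(1+|z|^{2n})$.

For $0\le t\le\varrho$,
$$\frac{1+t^{2n}}{(1+t)^2}\le4\,\frac{1+\varrho^{2n}}{(1+\varrho)^2}.$$
Indeed, the left side is at most one on $[0,1]$ and increases on $[1,\infty)$, while the right side is at least one. Since $\delta\le1+\varrho$, the segment contributes at most $4\mu$.

On the arc, $|1-\varrho e^{i\vartheta}|\ge\max(\delta,|\vartheta|/\pi)$, and
$$\int_0^\infty\frac{d\vartheta}{\max(\delta,\vartheta/\pi)^3}=\frac{3\pi}{2\delta^2}.$$
So the arc contributes at most $3\pi\mu$. Altogether $|h(\lambda)|\le14\mu$.

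If $\delta\ge1/(2n)$, then $2+n\delta\le5n\delta$, and so $h\le350\,\varpi$.

On the circle $\delta=1/(2n)$ we have $h\le56\cdot\frac94(1+e)<470$. By the maximum principle this bound also holds inside the circle, where $\varpi\ge1/25$. Hence Eq. (15) holds on all of $\mathbb C$ with $c_1=12000$.
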